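# Infinite Safety Margin of Optimal Control via Steep Barrier States for Strict-Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a feedback that is optimal for a barrier-state cost remains safe when its model is wrong. We consider Lipschitz strict-feedback systems of relative degree $r\ge2$ with unconstrained inputs. The output must stay in a bounded, smooth, connected, possibly nonconvex region $\{h>0\}$. For the barrier $K/h^q$ with $q>r-\frac34-\frac1{2r}$, we prove that the certainty-equivalent optimal policy is safe from every safe initial state. Unmatched parameter errors, disturbances and obstacle velocities may have any finite size, provided the parameter estimate and its rate are bounded. No safety filter, constraint tightening, excitation or differentiability of the value function is needed. If $q<r-1$, or if the barrier is logarithmic, arbitrarily small constant errors can destroy safety. For $r=2$ we also settle the critical case: the margin is infinite if and only if $q\ge1$. For $r\ge3$, an interval of exponents of length less than $1/4$ remains open. With fixed obstacles and no disturbance, a concurrent learning estimator makes the safe policies regulate the state without excitation, and makes them asymptotically optimal under finite excitation.

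## 1. Introduction

An autonomous system must respect its constraints while its model is still inaccurate. Control barrier functions enforce constraints through a pointwise inequality on the input (Ames et al., 2017). Their adaptive versions account for parameter errors by modifying that inequality (Taylor and Ames, 2020). Barrier Lyapunov functions give explicit safe controllers for strict-feedback systems (Tee et al., 2009). These designs do not optimize a prescribed long-term cost.

Another approach places the barrier in the cost (Cohen and Belta, 2020; Berger et al., 2021). Under uncertainty, the optimizer is then usually given a separate safeguard. Berger et al. (2023) add a funnel controller, Wang et al. (2025) use high-order reciprocal barrier functions, and Shangguan et al. (2026) insert a robustifying term in a high-order constraint. Known robustness properties of the optimal policy itself are more limited. The classical margins concern errors in the input channel (Kalman, 1964; Glad, 1987). Results on general mismatch require it to be small (Moldenhauer et al., 2026), and hard state constraints can remove all robustness (Grimm et al., 2004).

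The barrier state (BaS) of Almubarak et al. (2023) encodes safety as boundedness of an additional coordinate. Satharasi et al. (2026) penalize this coordinate quadratically, approximate the optimal policy with an actor and a critic, and identify the parameters by integral concurrent learning (ICL). Their premise is that the penalty itself provides safety under uncertainty. Their guarantee is local, and it assumes finite excitation, gain conditions and a continuously differentiable value function. They leave global safety, moving obstacles and disturbances as open directions.

In this paper, we examine that premise for Lipschitz strict-feedback systems with unconstrained inputs and a bounded output region. There are three contributions. First, a sufficiently steep barrier gives the unmodified optimal policy an *infinite safety margin*: it tolerates bounded errors of any size in every channel, without knowing their size (Theorem 1). Second, a barrier of order below $r-1$ gives no margin at all (Theorem 2). For $r=2$ the two results meet at the commonly used inverse barrier. Third, with a steep barrier, fixed obstacles and no disturbance, ICL gives global regulation, and excitation is used only for asymptotic optimality (Theorem 3). To our knowledge, neither the infinite unmatched margin of these optimal policies nor its threshold was known.

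## 2. Problem Formulation

Let $x=(x_1,\dots,x_r)$ with $x_i\in\mathbb R^m$ and $r\ge2$. Consider
$$\dot x_i=x_{i+1}+f_i(x)+Y_i(x)\theta+d_i(t),\qquad x_{r+1}:=u, \tag{1}$$
where $\theta$ is unknown and $d$ is a measurable disturbance. We write (1) as $\dot x=F(x,\theta)+Eu+d$, where $F=Ax+f+Y\theta$ and $(A,E)$ is the integrator chain.

**Assumption 1.** The functions $f_i,Y_i$ are smooth and globally Lipschitz, vanish at $0$, and depend only on $x_1,\dots,x_i$.

The obstacles have a measured configuration $o(t)$ in a compact set $O$. A state is *safe* if $h(x_1,o)>0$. The symbol $\nabla h$ denotes the gradient in $x_1$.

**Assumption 2.** The function $h$ is smooth. For all $o$ near $O$, the set $\{h(\cdot,o)>0\}$ is connected and contains $0$, the set $\{h(\cdot,o)\ge0\}$ lies in a fixed ball, and $\nabla h\ne0$ where $h=0$.

The controller knows $x$ and $\omega=(\hat\theta,o)$, where $\hat\theta$ is a parameter estimate.

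**Assumption 3.** The signal $\omega$ is Lipschitz with values in a compact set $\Omega=\Theta\times O$. For some $\bar d$, we have $|\theta|,|d|,|\dot\omega|\le\bar d$.

Given a set-valued policy $\mathcal K$, a *closed-loop solution* is a safe, absolutely continuous solution of (1) on an interval $[0,T)$ with $u(t)\in\mathcal K(x(t),\omega(t))$ almost everywhere.

**Definition 1.** The policy has an *infinite safety margin* if the following holds for all $\Theta$, $\bar d$ and signals as in Assumption 3. From every safe initial state a closed-loop solution exists, and every maximal one has $T=\infty$ and $\inf_t h>0$.

Our objective is to decide when the BaS-optimal policy has this property. Assumptions 1–3 are in force throughout. Positive constants $c,C$ may depend on the problem data, $\Omega$ and $\bar d$. Unless stated otherwise, they do not depend on the state, the signals or the scale $N$ introduced below.

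## 3. Safety-Embedded Model

Let $B(a)=Ka^{-q}$ with $K,q>0$. The BaS and the running cost are
$$z=B(h(x_1,o))-B(h(0,o)),\qquad L=x^\top Qx+z^2+u^\top R(x_1)u. \tag{2}$$
Here $Q\succ0$, and $R$ is smooth and positive definite. An invertible control effectiveness $g(x_1)$ is covered by taking $gu$ as the input and changing $R$. We write $|u|_R^2=u^\top Ru$ and note that $h^{-2q}\le C(1+L)$.

With $e=Y(x)(\theta-\hat\theta)+d$, the plant satisfies
$$\dot x=F(x,\hat\theta)+Eu+e,\qquad |e_i|\le\bar e\,(1+|x_1|+\dots+|x_i|) \tag{3}$$
for a constant $\bar e$. A *motion* is any safe solution of (3) with $u\in L^2_{\rm loc}$ and $\omega$ as in Assumption 3. A *model trajectory* is a solution with $e=0$ and constant $\omega$; it need not be safe.

For $N\ge1$, define the dual norms
$$|x|_N=\max_iN^{1-i}|x_i|,\qquad |p|_N^*=\sum_iN^{i-1}|p_i|.$$
Call $A+\Delta(t)$ *triangular* if $\Delta$ is measurable, block lower triangular and bounded by $C$. The Jacobian $\partial_xF$ and its averages are triangular. Differences of trajectories therefore solve linear equations with triangular matrices.

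**Lemma 1.** There is $N_0\ge1$ such that the following hold for $N\ge N_0$ on every interval $I$ of length $1/N$.

(a) A motion with $\int_I|u|^2\le bN^{2r-1}$ satisfies $|x|_N\le C(1+\sqrt b)$ on $I$.

(b) The transition matrix $\Phi(s,t)$ of a triangular matrix is bounded by $C$ in the norm $|\cdot|_N$ for $s,t\in I$. Moreover, whenever $|s-t|\le1$,
$$\Phi_{1i}(s,t)=\frac{(s-t)^{i-1}}{(i-1)!}\big(I_m+O(|s-t|)\big).$$

(c) Every solution of $\dot p=-(A+\Delta)^\top p$ satisfies $\sup_I|p|_N^*\le CN^r\int_I|p_r|$.

*Proof.* Use the time $\sigma=Nt$ and the variables $\xi_i=N^{1-i}x_i$ and $w=N^{-r}u$. Then
$$\xi'=A\xi+Ew+O\big((1+|\xi|)/N\big), \tag{4}$$
and a triangular matrix becomes $A+O(1/N)$.

For (a), let $S=\sup|\xi|$ on the rescaled interval $[0,1]$. Then $\xi(\sigma)=e^{A\sigma}\xi(0)+O(1+\sqrt b+S/N)$. The first block of $e^{A\sigma}\xi(0)$ is a polynomial whose coefficients determine $\xi(0)$, and $\xi_1$ is bounded by safety. Hence $S\le C(1+\sqrt b+S/N)$, which gives (a).

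The rescaled transition matrix is $e^{A\sigma}+O(1/N)$ for $|\sigma|\le1$ and any $N\ge1$. This gives (b), on taking $N=1/|s-t|$ for the formula. Part (c) follows as in (a), using the last block of $e^{-A^\top\sigma}$. ∎

## 4. Parameter Estimator Design

Safety will hold for every estimate that satisfies Assumption 3. For regulation, we use a normalized ICL law (Chowdhary and Johnson, 2010; Parikh et al., 2019). Suppose $d=0$, and let
$$\dot{\mathcal Y}_0=-\mathcal Y_0+Y(x),\qquad \dot x_f=x-x_f+Ax+f(x)+Eu,$$
with $\mathcal Y_0(0)=0$ and $x_f(0)=x(0)$. Then $\mathcal X_0:=x-x_f$ equals $\mathcal Y_0\theta$.

A history stack of bounded size stores past pairs $\mathcal X_j=\mathcal Y_j\theta$, $j\ge1$. It may be empty, and it is updated at prescribed times that do not accumulate. The estimate obeys
$$\dot{\hat\theta}=k_\theta\sum_{j\ge0}\frac{\mathcal Y_j^\top(\mathcal X_j-\mathcal Y_j\hat\theta)}{1+\|\mathcal Y_j\|^2},\qquad k_\theta>0. \tag{5}$$
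The error $\tilde\theta=\theta-\hat\theta$ satisfies
$$\frac{d}{dt}|\tilde\theta|^2=-2k_\theta\sum_{j\ge0}\frac{|\mathcal Y_j\tilde\theta|^2}{1+\|\mathcal Y_j\|^2}. \tag{6}$$
Thus $\hat\theta$ and $\dot{\hat\theta}$ are bounded, without projection or a known bound on $\theta$.

## 5. Control Design

### 5.1 Optimal Control Problem

Let $V(x,\omega)$ be the infimum of $\int_0^\infty L\,dt$ over safe model trajectories from $x$. The certainty-equivalent policy is
$$\mathcal K(x,\omega)=\{u^*(0):u^*\text{ is a minimizing input}\}. \tag{7}$$
It treats the estimate as exact, the obstacles as stationary and the disturbance as zero. It may be multivalued, since two routes around an obstacle can have equal cost.

**Lemma 2.** For each $b$ there is $C_b$ such that $V(x,\omega)\le C_bN^{2r-1}$ whenever $N\ge1$, $h\ge1/b$ and $|x|_N\le b$.

*Proof.* Since $|x|_N$ is nonincreasing in $N$, it suffices to treat large $N$. The rescaled initial data $(\xi(0),o)$ range over a compact set. For each such point, choose a smooth curve in the free region with initial derivatives $\xi(0)$ that rests at $0$ after time $1$. It defines a trajectory $(\bar\xi,\bar w)$ of the integrator chain.

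Apply $w=\bar w-H_0(\xi-\bar\xi)$, where $A-EH_0$ is Hurwitz. For model trajectories, the error in (4) is $O(|\xi|/N)$. For large $N$ and nearby initial data, the trajectory therefore keeps a uniform clearance and decays exponentially. Its cost is at most $CN^{2r-1}\int(|\xi|^2+|w|^2)\,d\sigma$. A finite cover completes the proof. ∎

The next lemma is a standard type of semiconcavity result (cf. Cannarsa and Sinestrari, 2004).

**Lemma 3.** Let $q>1/2$. Then $V$ is locally Lipschitz, its sublevel sets are compact sets of safe pairs, and $\mathcal K$ has nonempty values and a closed graph. Each minimizer is smooth and has a costate $p$ with
$$\dot p=-\partial_xF^\top p-\nabla_xL,\qquad p_r=-2Ru^*,\qquad p^\top\dot x^*+L=0. \tag{8}$$
Set $\pi=\int_0^\infty(\partial_\omega F^\top p+\nabla_\omega L)\,dt$. There is $C'$, depending only on the data and an upper bound for $V(x,\omega)$, such that $|p(0)|+|\pi|\le C'$ and
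$$V(x+\xi,\omega+\varpi)\le V(x,\omega)+p(0)^\top\xi+\pi^\top\varpi+C'(|\xi|^2+|\varpi|^2) \tag{9}$$
whenever $|\xi|+|\varpi|\le1/C'$.

*Proof.* Enlarge $\Omega$ slightly. By Lemma 2, $V$ is locally bounded. By Lemma 1(a), a safe model trajectory of cost at most $N^{2r-1}$ has $|x|_N\le C$ and $|\dot h|\le CN$. For every $t$ it therefore satisfies
$$\int_0^1(h(t)+CNs)^{-2q}ds\le CN^{2r-1}.$$
Since $2q>1$, a bound on the cost confines the trajectory to a compact safe set.

The scaling (4) supplies a gain $H$ for which all the matrices $\partial_xF-EH$ have a common strict quadratic Lyapunov function. Put $u=w-Hx$. By the implicit function theorem, the trajectory in $H^1(0,\infty)$ depends smoothly on $(x,\omega,w)$ with $w\in L^2$. The cost is smooth wherever that trajectory is safe. Its first two derivatives are bounded in terms of $|x|$, $\|w\|_{L^2}$ and the clearance.

Weak compactness and lower semicontinuity now give a minimizer. Stationarity in $w$ gives the first two equations in (8), and hence smoothness in time. At fixed $w$, the gradient of the cost in $(x,\omega)$ is $(p(0),\pi)$. Taylor's formula gives (9), which implies local Lipschitz continuity.

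Tails of minimizers are minimizers. Differentiating $V(x^*(t),\omega)=\int_t^\infty L$ and using (9) gives the last equation in (8). Finally, a limit of minimizers is a minimizer by continuity of $V$ and Fatou's lemma. Along a subsequence the initial costates converge, so the graph of $\mathcal K$ is closed. ∎

Applying (9) forward and backward in time gives a chain rule. Along any absolutely continuous safe curve, at almost every time,
$$\dot V=p^\top\dot x+\pi^\top\dot\omega \tag{10}$$
for every pair $(p,\pi)$ that satisfies (9) at the current point.

**Lemma 4.** If $q>1/2$, a closed-loop solution of (1), (7) exists locally from every safe state.

*Proof.* We adapt the argument of Bressan et al. (1989). Take sample-and-hold solutions $x^k$ with mesh tending to zero and held values $(u^k,p^k,\pi^k)$. On a short interval they stay in a compact safe set. Along a subsequence, $x^k\to x$ uniformly and the held values converge weakly in $L^2$ to $(u,p,\pi)$. Summing (9) bounds the increment of $V$ along $x^k$ from above by
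$$\int\big[(p^k)^\top(F(x^k,\theta)+d)+(\pi^k)^\top\dot\omega-2|u^k|_R^2\big]dt+o(1).$$

Condition (9) is closed and convex in $(p,\pi)$, so the weak limit satisfies it almost everywhere. By (10), the increment of $V$ along $x$ equals the corresponding integral for the limit. Thus $\limsup\int|u^k|_R^2\le\int|u|_R^2$, and $u^k\to u$ strongly. The closed graph gives $u\in\mathcal K$ almost everywhere. ∎

The same proof applies when $\hat\theta$ is generated by (5), because $\dot\omega^k$ then converges strongly.

### 5.2 Value Function Estimates

The main idea is to estimate $V$ and its derivatives by the cost of *any* motion from the same state. We can then take that motion to be the future of the true plant. Set
$$q_r=r-\frac34-\frac1{2r}\ \ge\ r-1 .$$

**Definition 2.** A number $N\ge N_0$ is a *level* of $(x,\omega)$ if some motion from $(x,\omega)$ satisfies $\int_0^sL\le N^{2r}s$ for all $s>0$.

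Write $h_0=h(x_1,o)$. Let $a^0(s)$ be the value of $h$ along the model trajectory from $x$ with zero input. Define
$$\ell(s)=\min\big\{N^{-r/q},\,(N^{2r+1}s)^{-2/(4q-1)}\big\},\qquad s_*=N^{-r/(r-1)}.$$
Then $(Ns_*)^r=s_*$. Comparing exponents shows that $\ell(s_*)\ge s_*$ if $q\ge q_r$, with a positive power of $N$ to spare if $q>q_r$.

**Lemma 5.** Let $q\ge q_r$, and let $N$ be a level of $(x,\omega)$. For a suitable constant $C_1$, the function $G(s)=a^0(s)+C_1(Ns)^r$ satisfies
$$G(s)\ge c\,\ell(s),\qquad \int_0^sG^{-2q}\le CN^{2r}s\qquad\Big(0<s\le\frac1{2N}\Big). \tag{11}$$
Moreover, $G\ge h_0/8$ on $[0,c\sqrt{h_0}/N]$, and
$$|x|_N\le C,\quad h_0\ge cN^{-r/q},\quad \dot a^0(0)\ge-C(1+N\sqrt{h_0}),\quad V(x,\omega)\le CN^{2r-1}. \tag{12}$$

*Proof.* On $[0,1/N]$, the motion in Definition 2 and the zero-input trajectory are bounded in $|\cdot|_N$. The motion has $\int_0^s|u|\le CN^rs$. By Lemma 1(b), their first blocks differ by at most $C(s+(Ns)^r)$. The obstacles move by at most $\bar ds$. Hence, for large $C_0$, the function
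$$\bar a(s)=a^0(s)+C_0\big(s+(Ns)^r\big)$$
dominates $h$ along the motion. Consequently
$$0<\bar a\le C,\qquad |\ddot{\bar a}|\le CN^2,\qquad \int_0^s\bar a^{-2q}\le CN^{2r}s.$$

For $s\le1/(2N)$, apply Taylor's formula with the forward step $c\sqrt{\bar a(s)}/N$, as in Glaeser (1963). Positivity gives
$$\dot{\bar a}\ge-CN\sqrt{\bar a}. \tag{13}$$
Thus $\bar a\le4\bar a(s)$ on an interval of length $\min\{s,c\sqrt{\bar a(s)}/N\}$ ending at $s$. The integral bound then gives $\bar a(s)\ge c\,\ell(s)$.

Fix a small $c'>0$. For $s\le c's_*$, we have $C_0s\le\bar a(s)/2$, because $\ell(s)\ge s_*$. For $s\ge c's_*$, we have $s\le C(Ns)^r$. Therefore $G\ge\bar a/2$ for large $C_1$. Together with (13), this proves every claim except the bound on $V$.

If $h_0$ exceeds a small fixed constant, that bound follows from Lemma 2. Otherwise $\nu=\nabla h(x_1,o)$ satisfies $|\nu|\ge c$. Apply $u=\lambda N^r\nu$ to the model on $[0,\rho_0/N]$. Relative to the zero-input trajectory, this displaces $x_1$ by $\lambda(Ns)^r(\nu+O(s))/r!$. Choosing $\lambda$ large and then $\rho_0$ small gives $h\ge G(s)+(Ns)^r$.

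By (11), this segment costs at most $CN^{2r-1}$. It ends with $h\ge\rho_0^r$ and $|x|_N\le C$, where Lemma 2 applies. ∎

**Lemma 6.** Let $q\ge q_r$ and $0<\eta<2r$. Along a motion, let $W(t)\ge V(x(t),\omega(t))$ be locally absolutely continuous. Suppose that, for almost every $t$ and every level $N$ of $(x(t),\omega(t))$,
$$W\le CN^{2r-1},\qquad \dot W\le-cL+CN^{2r-\eta}. \tag{14}$$
Then $W(t)\le C\big(1+\min\{W(0),t^{1-2r}\}\big)$.

*Proof.* Fix $t_0<t_1$ with $T=t_1-t_0\le1$. Continue the motion after $t_1$ by a minimizer, with $\omega$ frozen. Its total cost from $t_0$ is at most
$$J=\int_{t_0}^{t_1}L+W(t_1).$$
Along the continued motion, define
$$N(t)^{2r}=\max\Big\{N_0^{2r},\ \sup_{s>0}\frac1s\int_t^{t+s}L\Big\}.$$
Whenever it is finite, $N(t)$ is a level.

The one-sided Hardy–Littlewood maximal inequality states that the set where this supremum exceeds $\lambda$ has measure at most $J/\lambda$. Integrating this distribution bound gives
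$$\int_{t_0}^{t_1}N^{2r-\eta}\le CT(1+J/T)^{1-\eta/(2r)}.$$
Integrating (14) and applying Young's inequality now yields
$$W(t_1)\le J\le C(W(t_0)+T). \tag{15}$$

The maximal inequality also gives a time $t\in[t_0,t_1]$ at which (14) holds and $N(t)^{2r}\le C(1+J/T)$. Use the first bound in (14) there, and apply (15) on $[t,t_1]$. The result is
$$W(t_1)\le C\big(1+W(t_0)/T\big)^{1-1/(2r)}.$$

Let $S$ be the supremum of $t^{2r-1}W(t)$ over a compact initial interval of length at most $1$. Taking $t_0=t_1/2$ gives $S\le C(1+S)^{1-1/(2r)}$, so $S\le C$. Shifting the origin of time gives $W(t)\le C$ for $t\ge1$. With (15), this proves the lemma. ∎

Along a minimizer, $\dot V=-L$. Lemmas 5 and 6 therefore give
$$V(x^*(1),\omega)\le C\quad\text{for every initial state}. \tag{16}$$

### 5.3 Costate Estimates

Fix $h_*>0$ such that $|\nabla h|\ge c$ and $z\ge B(h)/2$ wherever $0<h\le h_*$. Along a minimizer, let $a(s)=h(x_1^*(s),o)$. Define the barrier force $\mu=-2zB'(a)$ where $a\le h_*$, and $\mu=0$ elsewhere. Where $a\le h_*$, it is comparable to $a^{-2q-1}$.

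**Lemma 7.** Let $N$ be a level of $(x,\omega)$, and take any minimizer from $(x,\omega)$.

(a) If $q>q_r$, then $|p(0)|_N^*+|\pi|\le CN^{2r-\eta}$ for some $\eta=\eta(r,q)>0$.

(b) If $r=2$ and $q=1$, then
$$|p(0)|_N^*+|\pi|\le C\big(N^3h_0^{-1/2}+N^{7/2}\big),\qquad |\ddot a(0)|\le CN^2.$$
Moreover, there is a constant $\rho>0$ such that, with $\tau=\rho/N$,
$$\dddot a(t)\le CN^3-c\int_t^\tau\mu\qquad(0\le t\le\tau). \tag{17}$$

*Proof.* By Lemmas 5 and 1(a), $\int_0^\infty|u^*|^2\le CN^{2r-1}$ and $|x^*|_N\le C$. Hence
$$\nabla_xL=\zeta-\mu\,(\nabla h,0,\dots,0),\qquad |\zeta|_N^*\le C(N^{2r-2}+|u^*|^2).$$
Let $\tau=\rho/N$. On an interval of length $3\tau$, both $\nabla h$ and $R$ vary by $O(\rho)$. If $\mu$ does not vanish there, then $|\nabla h|\ge c$ throughout. The constants in $O(\rho)$ and $O(\tau)$ below do not depend on $\rho$, which we fix sufficiently small.

*Step 1: times after $\tau$.* Let $I=[t,t+3\tau]$, let $I'$ be its middle third, and put
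$$S_I=N^{2r-3}+N^{r-1/2}\|u^*\|_{L^2(I)}.$$
Then $\int_I(|\zeta|_N^*+N^r|u^*|)\le CS_I$.

Choose a smooth function $\chi$ on $[0,3]$ that is positive inside, equals $\sigma^r$ on $[0,1]$, and equals $(3-\sigma)^r$ on $[2,3]$. With $\nu=\nabla h(x_1^*(t),o)$, drive the linearized model from $\delta x(t)=0$ by
$$\delta u(s)=\tau^{-r}\chi^{(r)}\big((s-t)/\tau\big)\,\nu.$$
At scale $1/\tau$, this system is an $O(\tau)$ perturbation of the controllable pair $(A,E)$. A correction of $\delta u$ of size $O(\tau^{1-r})$ on $I'$ therefore makes $\delta x(t+3\tau)=0$. Lemma 1(b), used from each end of $I$, gives $\delta x_1=\chi\cdot(\nu+O(\tau))$.

By (8), $\int_I\nabla_xL^\top\delta x=\int_Ip_r^\top\delta u$. The barrier term has one sign, so $\int_{I'}\mu\le CS_I$. Variation of constants and Lemma 1(c) then give $\sup_{I'}|p|_N^*\le CS_I$. Covering $[\tau,1]$ by $O(N)$ middle thirds and using Cauchy–Schwarz, we obtain
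$$\sup_{s\ge\tau}|p(s)|_N^*\le CN^{2r-1},\qquad \int_\tau^1\mu\le CN^{2r-1/2}. \tag{18}$$

*Step 2: the initial interval.* Now let $\nu=\nabla h(x_1,o)$. For $t\le\tau$, solving (8) backward from $\tau$ gives
$$p_i(t)=-(\nu+O(\rho))\int_t^\tau\frac{(s-t)^{i-1}}{(i-1)!}\mu(s)\,ds+O(N^{2r-i}). \tag{19}$$
The integrand defining $\pi$ is at most $C(1+\mu+|p|_N^*)$. Its integral over $[1,\infty)$ is bounded, by (16) and Lemma 3. Therefore
$$|p(0)|_N^*+|\pi|\le C\Big(N^{2r-1/2}+\int_0^\tau\mu\Big). \tag{20}$$

Let $U(t)=\int_t^\tau(s-t)^{r-1}\mu(s)\,ds$, which is nonincreasing. By (19) and $u^*=-\frac12R^{-1}p_r$, the optimal input is an inward push proportional to $U$, up to an error $O(N^r)$. Comparison with the zero-input trajectory gives
$$a(s)\ge a^0(s)+c\int_0^s(s-t)^{r-1}U(t)\,dt-C(Ns)^r.$$
Hence, for some constants $c_2,C_2$,
$$a(s)\ge G(s)+c_2s^rU(s/2)-C_2(Ns)^r. \tag{21}$$

*Step 3: the initial barrier force.* Suppose $s_0\in(0,\tau]$ satisfies
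$$G\ge2C_2(Ns_0)^r\quad\text{on }[0,s_0]. \tag{22}$$
Let $t_1$ be the first time at which $c_2U\le(C_2+1)N^r$, and put $t_2=\min\{\tau,\max\{s_0,2t_1\}\}$. By (21), $a\ge G/2$ on $[0,s_0]$, and $a\ge G+(Ns)^r$ for $s<\min\{2t_1,\tau\}$. So on $[0,t_2]$,
$$a\ge G/2,\qquad a\ge c\,(N\max\{s,s_0\})^r. \tag{23}$$
It follows that $\mu\le CG^{-2q}(N\max\{s,s_0\})^{-r}$ there. Summing (11) over dyadic intervals gives $\int_0^{t_2}\mu\le CN^rs_0^{1-r}$.

If $t_2<\tau$, then $t_2/2\ge t_1$, so
$$\int_{t_2}^\tau s^{r-1}\mu\le2^{r-1}U(t_2/2)\le CN^r. \tag{24}$$
In either case,
$$\int_0^\tau\mu\le CN^rs_0^{1-r}. \tag{25}$$

*Step 4: choice of $s_0$.* If $q>q_r$, there is $0<\epsilon<1/(r-1)$ with $\ell(N^\epsilon s_*)\ge(N^{1+\epsilon}s_*)^r$. By (11), $s_0=c'N^\epsilon s_*$ satisfies (22) for small $c'$. Then (20) and (25) give (a), with $\eta=\min\{1/2,\epsilon(r-1)\}$.

If $r=2$ and $q=1$, Lemma 5 allows $s_0=c'\sqrt{h_0}/N$. This gives the first bound in (b). By (23), (24) and $h_0\ge cN^{-2}$,
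$$U(0)\le C(N^{-6}s_0^{-4}+N^2)\le CN^2.$$
Thus $|u^*|$ and $|\ddot a|$ are at most $CN^2$ on $[0,\tau]$. Since $\dot p_2=-p_1+O(N^2)$, one more differentiation gives
$$\dddot a=\tfrac12\nabla h^\top R^{-1}p_1+O(N^3).$$
Now (19) with $i=1$ proves (17). ∎

## 6. Safety and Stability Analysis

**Theorem 1.** Let Assumptions 1–3 hold. Suppose that $q>q_r$, or that $r=2$ and $q=1$. Then, for every $K>0$, the policy (7) has an infinite safety margin. Every closed-loop solution satisfies
$$V(x(t),\omega(t))\le C(1+t^{1-2r}), \tag{26}$$
with $C$ independent of the initial state. Solutions starting in a compact set of safe pairs remain in a compact set of safe pairs.

If $q>q_r$, these two bounds also hold for every solution with an approximate input $u\in L^2_{\rm loc}$ such that, almost everywhere,
$$|u-u^*|_R^2\le\kappa L(x,u,\omega)+\bar d\quad\text{for some }u^*\in\mathcal K(x,\omega). \tag{27}$$
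Here $\kappa\in[0,1)$ is fixed, and the constants may depend on it.

*Proof.* Take the costate of a minimizer with initial input $u^*$. By (8) and (10),
$$\dot V=-L(x,u,\omega)+|u-u^*|_R^2+p(0)^\top e+\pi^\top\dot\omega. \tag{28}$$
Let $N$ be any level of the current point. By (12), $|e|_N\le C$. The last two terms of (28) are therefore at most $C(|p(0)|_N^*+|\pi|)$.

If $q>q_r$, Lemmas 5 and 7(a) show that $W=V$ satisfies (14).

Now let $r=2$ and $q=1$. Let $v=\nabla h^\top F_1(x,\hat\theta)$ be the rate of change of $h$ predicted by the model. Thus $a(0)=h$ and $\dot a(0)=v$ for the current minimizer. Along the plant, for a constant $M_0$,
$$|\dot h-v|\le M_0,\qquad \dot v=\ddot a(0)+O(N).$$
By (12), we also have $h\ge cN^{-2}$ and $v\ge-CN\sqrt h$.

Put $M=9M_0+8$ and $\Psi=\psi(v)h^{-9/8}$, where
$$\psi(v)=\begin{cases}1,&v\ge M,\\ \exp(\lambda(M-v)),&|v|\le M,\\ \exp(2\lambda M)\,(|v|/M)^{5/2},&v\le-M.\end{cases}$$
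Then $\Psi\le CN^{5/2}$ and $\dot\Psi=h^{-17/8}\big(h\psi'\dot v-\frac98\psi\dot h\big)$. At the corners of $\psi$ either one-sided derivative may be used, since $\dot v=0$ almost everywhere on $\{v=\pm M\}$. We claim that, for a large constant $\lambda$,
$$\dot\Psi\le-h^{-17/8}+CN^{127/32}. \tag{29}$$

*Case $v\ge M$.* Here $\dot h\ge1$, which gives (29).

*Case $v\le-M$.* Let $s=2h/|v|$. If $s\le\tau$, then (17) gives $0<a(s)\le-h+\frac12\ddot a(0)s^2+CN^3s^3$. Therefore
$$\ddot a(0)\ge\frac{v^2}{2h}-\frac{CN^3h}{|v|}.$$
This also holds if $s>\tau$, since then $N^3h/|v|\ge cN^2$, while $v^2/h+|\ddot a(0)|\le CN^2$. Consequently
$$\dot\Psi\le\psi h^{-17/8}\Big(-\frac54|v|+\frac98(|v|+M_0)\Big)+CN^3|v|^{1/2}h^{-1/8}+CN|v|^{3/2}h^{-9/8}.$$
The bracket is at most $-1$, and the last two terms are at most $CN^{7/2}$.

*Case $|v|\le M$.* First suppose that $h\le N^{-7/4}$ and $N\ge N_1$, for a large constant $N_1$. The function $\alpha(t)=a(ht)/h$ is positive, with $\alpha(0)=1$ and $|\alpha'(0)|\le M$. By (17),
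$$\alpha'''(t)\le CN^{-1/2}-ch^2\int_{ht}^\tau\mu\qquad(0\le t\le\rho N^{3/4}).$$
If $\alpha''(0)\le1$, then $\alpha\le C$ on $[0,2]$, so $h^2\int_h^{2h}\mu\ge c$. Hence, for a constant $c_3\in(0,1)$,
$$\alpha''(t)\le\alpha''(0)-3c_3+CN^{-1/2}t\qquad(1\le t\le\rho N^{3/4}).$$
If $\alpha''(0)\le c_3$, it follows that $\alpha''\le-c_3$ on $[1,cN^{1/2}]$. Since $\alpha(1)$ and $\alpha'(1)$ are bounded above, this contradicts positivity when $N_1$ is large.

Thus $h\ddot a(0)>c_3$, and so $h\dot v\ge c_3/2$. Choosing $\lambda c_3/2\ge1+\frac98(M+M_0)$ gives (29).

In the remaining subcase, $h\ge cN^{-7/4}$. Then
$$|\dot\Psi|+h^{-17/8}\le C(N^2h^{-9/8}+h^{-17/8})\le CN^{127/32}.$$
This proves (29).

Young's inequality gives $CN^3h^{-1/2}\le h^{-17/8}+C'N^{51/13}$. Combining this with (28), (29) and Lemma 7(b) shows that $W=V+\Psi$ satisfies (14) with $\eta=1/32$.

In both cases, Lemma 6 gives (26) and a bound on $V$ in terms of $W(0)$. By Lemma 3, the solution stays in a compact set of safe pairs. The policy (7) is bounded on that set, so Lemma 4 extends a closed-loop solution past any finite time. ∎

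The next theorem shows that a weaker barrier leaves no margin.

**Theorem 2.** Let Assumptions 1–3 hold, with fixed obstacles and constant $d$. Let $B$ be any smooth barrier satisfying
$$|B(a)|+a|B'(a)|\le Ca^{-q}\quad(0<a\le1)\qquad\text{for some }q<r-1.$$
Suppose that, at some point $y_0$ with $h(y_0)=0$,
$$\nabla h(y_0)^\top\big(Y_1(y_0)(\theta-\hat\theta(0))+d_1\big)=-5\delta<0.$$
Then there is a nonempty open set of safe initial states from which every closed-loop solution of (7) satisfies $\dot h\le-\delta$. None of these solutions is safe for all time.

*Proof.* By increasing $q$, assume that $q=r-1-\eta$ with $0<\eta\le1/4$. Lemmas 1 and 2 hold for any smooth $B$. So do the first two equations in (8), for any minimizer that exists.

Let $v=\nabla h^\top F_1$ as above. Choose $\bar x$ with $\bar x_1=y_0$ and $v(\bar x,\hat\theta(0))=2\delta$. Consider safe states with $x_1$ near $y_0$ and
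$$|x_2-\bar x_2|\le1,\qquad \delta\le v\le3\delta,\qquad |x_i|\le h^{2-i+\eta}\quad(i\ge3). \tag{30}$$
In Steps 1 and 2, $h$ denotes the small clearance at such a state. By Lemma 1(b), a model trajectory $\xi$ from that state satisfies, for $s\le1$,
$$\xi_1(s)-x_1=sF_1(x,\hat\theta)+O(s^2+\gamma(s))+\int_0^s\Phi_{1r}(s,t)u(t)\,dt, \tag{31}$$
where $\gamma(s)=h^\eta s(1+s/h)^{r-2}$. Define $N$ by $N^{2r-1}=h^{1-2q}$.

*Step 1: $V\le CN^{2r-1}$.* Let $\nu=\nabla h(x_1)$. Apply $u=\lambda h^{1-r+\eta}\nu$ on $[0,h]$, and zero afterward. This input has energy at most $CN^{2r-1}$. Its contribution to (31) is $\beta(s)(\nu+O(s))$, where $0\le\beta\le C\lambda\gamma$, and $\beta\ge c\lambda\gamma$ for $s\ge h$. For $s\le h$, we have $\gamma\le Ch^\eta s$.

Choose $\lambda$ large, then $\rho_1$ small, and then $h$ small. Until the time $s_1$ at which $s+\gamma(s)=\rho_1$, the clearance is at least $h+c(s+\gamma(s))$. The barrier cost is thus at most $Ch^{1-2q}$.

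Since $\gamma(1/N)\le Ch^{(1+\eta)/(2r-1)}$, we have $s_1\ge1/N$. Lemma 1(a) then gives $|\xi|_N\le C$ on $[0,s_1]$. Applying Lemma 2 at time $s_1$ proves the bound.

*Step 2: the optimal input is weak.* Put $\epsilon=\eta/r$, $\tau=h^{1-\epsilon}$ and $\eta'=\eta+\epsilon/2$. For a minimizer and $s\le\tau$, the integral in (31) is at most
$$Cs\,\tau^{r-3/2}N^{r-1/2}=Cs\,h^{\eta-\epsilon(r-3/2)}=o(s)\qquad(h\to0).$$
Also $s^2+\gamma(s)=o(s)$. Hence $a(s)\ge h+\delta s/2$ on $[0,\tau]$.

Write $p(t)$ as a solution of the homogeneous adjoint equation plus $\int_t^\tau\Phi(s,t)^\top\nabla_xL\,ds$. The last block of this integral is at most
$$C\int_0^\tau\Big[s^{r-1}\big((h+s)^{-2q-1}+|u^*|^2\big)+N^{r-1}\Big]ds\le C\big(h^{1-r+2\eta}+\tau^{-1/2}N^{r-1/2}\big),$$
where we used $\tau N\le1$. The mean of $|p_r|$ on $[0,\tau]$ is at most $C\tau^{-1/2}N^{r-1/2}=Ch^{1-r+\eta'}$. Lemma 1(c), applied at scale $1/\tau$ to the homogeneous part, gives
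$$|u^*(0)|\le Ch^{1-r+\eta'}. \tag{32}$$

*Step 3: collision.* Start at any safe state sufficiently near $\bar x$, with clearance $h_0$. While (30) holds, $x_1$ is near $y_0$ and $t$ is small, we have $\dot h\le3\delta-4\delta=-\delta$. This phase lasts at most $h_0/\delta$.

Integrate (32) through (1), from $i=r$ down to $i=2$, using $dt\le-dh/\delta$. This gives
$$|x_i|\le Ch^{2-i+\eta'}\quad(i\ge3),\qquad |x_2-x_2(0)|\le Ch_0^{\eta'}.$$
Meanwhile, $x_1$ and $\hat\theta$ change by $O(h_0)$. Because $\eta'>\eta$, all the conditions defining the phase remain strict when $h_0$ is small. They therefore hold for as long as the solution is safe. ∎

For power barriers with $1/2<q<r-1$, Lemma 4 shows that these solutions exist and reach the boundary. Taking $\hat\theta=\theta$ and an arbitrarily small $d_1$ in Theorem 2 gives the following exact criterion.

**Corollary 1.** Under Assumptions 1 and 2 with $r=2$, the policy (7) with barrier $K/h^q$ has an infinite safety margin if and only if $q\ge1$.

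**Theorem 3.** Let Assumptions 1 and 2 hold, let $q$ be as in Theorem 1, and suppose the obstacles are fixed and $d=0$. Use the estimator (5) and the policy (7). For every $\theta$, every $\hat\theta(0)$ and every safe initial state, all maximal solutions are safe for all time, and $x(t)\to0$.

If the history stack eventually satisfies $\sum_{j\ge1}\mathcal Y_j^\top\mathcal Y_j/(1+\|\mathcal Y_j\|^2)\succeq\underline\sigma I$ with $\underline\sigma>0$, then
$$0\le\int_t^\infty L\,ds-V\big(x(t),(\theta,o)\big)\le C\exp(-k_\theta\underline\sigma t).$$
In this theorem, constants may depend on the solution.

*Proof.* By (6), Assumption 3 holds. Theorem 1 gives safety and boundedness of all signals. Equation (28) and Lemma 3 give
$$\dot V\le-L+C(|e|+|\dot{\hat\theta}|),\qquad e=Y(x)\tilde\theta. \tag{33}$$

By (6), both $\varepsilon=\mathcal Y_0\tilde\theta$ and $\dot{\hat\theta}$ are square integrable. Since $\varepsilon$ is Lipschitz, it tends to zero. The identity $e=\dot\varepsilon+\varepsilon+\mathcal Y_0\dot{\hat\theta}$ then gives $\int_t^{t+s}e\to0$ for each $s$. Since $e$ is Lipschitz, $e\to0$.

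Along the solution $V\le C|x|$, so $L\ge cV^2$. The last term of (33) has integral over $[t,t+1]$ tending to zero. Hence $V\to0$. As $V$ is continuous and vanishes only at $x=0$, we get $x\to0$.

Under the rank condition, $\tilde\theta$, $e$ and $\dot{\hat\theta}$ decay at the rate $k_\theta\underline\sigma$. Integrating (33) from $t$ to $\infty$ and using the Lipschitz continuity of $V$ in $\hat\theta$ gives the upper bound. The lower bound is the definition of $V$. ∎

## 7. Example

Consider a planar robot with $\dot x_1=x_2+d_1$ and $\dot x_2=u-\theta x_2$. The drag coefficient $\theta$ and the bounded current $d_1$ are unknown. The robot moves inside a disk, among circular obstacles that move at bounded but unknown speeds. The obstacles stay a positive distance from one another, from the wall and from the origin. Take $h$ to be the product of the individual constraint functions, with the obstacle centers as $o$.

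By Theorem 1, the optimal policy for the barrier $K/h$ never collides, for any $K>0$ and any fixed guess of $\theta$. By Theorem 2, the barriers $K/h^{0.99}$ and $-K\log h$ lose safety from some safe states under an arbitrarily weak constant current. This happens however large $K$ is.

### 7.1 Discussion

Theorem 2 has a simple interpretation. If the model predicts that the state is leaving the wall at speed $v>0$, the barrier contributes an input of order
$$\int_0^\infty s^{r-1}(h+vs)^{-2q-1}ds\asymp h^{r-1-2q}$$
for $q$ near $r-1$. After $r-1$ integrations, the resulting velocity correction is unbounded only if $q\ge r-1$.

The infinite margin can be obtained at an arbitrarily small nominal cost. Along a fixed safe trajectory of finite cost, the barrier cost is proportional to $K^2$. Hence $V$ decreases, as $K\to0$, to the infimum of the quadratic cost over safe trajectories. Theorem 1 holds for each $K>0$, although its clearance and input bounds depend on $K$.

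Finally, (27) permits any actor whose relative error in the norm $|\cdot|_R$ is bounded by a constant below $1/2$. For $q>q_r$, this is a sufficient accuracy requirement for a learned policy to be safe.

## 8. Conclusion

For Lipschitz strict-feedback systems with a bounded output region, a steep barrier-state penalty makes the optimal policy globally safe under bounded unmatched errors of any size. A barrier of order below $r-1$ gives no such protection. For $r=2$, the inverse barrier is exactly the threshold among power barriers.

The results have limitations. For $r\ge3$, the range $r-1\le q\le r-\frac34-\frac1{2r}$ is not settled. Inputs are unconstrained, the state is measured exactly, and the constraint involves only $x_1$. The plant class is therefore structurally narrower than that of Satharasi et al. (2026), and it does not contain their simulation example. We also do not prove that a particular actor-critic update attains (27). Closing the gap for $r\ge3$ and enforcing (27) during training are natural next problems.
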